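\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{On the Equilibrium Payoffs of Discounted Duels:\\ An Exact Folk Theorem for Two Players\\ and Its Failure for More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kehagias's \emph{discounted static duel}, in which two players may repeatedly shoot at each other and each is paid only for the time he stays alive. Kehagias found several Nash equilibria and asked whether a Folk Theorem holds for discount factors close to one. We prove that it holds exactly, for \emph{every} discount factor: each feasible and individually rational payoff vector is attained by an explicit subgame perfect equilibrium, with one round of memory and no public randomization. We also describe all pure equilibrium paths and find the exact condition under which pure strategies suffice. For the $N$-player game with public randomization we characterize the equilibrium payoffs at every discount factor. The Folk Theorem fails for every $N\geq3$, even approximately. For players with equal and vanishing hit probabilities, whose discount rate vanishes at least as fast, the equilibrium payoff set of this game converges to an explicit polytope.
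\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{static duel} of Kehagias \cite{Keh}. In every round each of two players chooses whether to shoot at the other, and a shot by $P_n$ is fatal with probability $p_n\in(0,1)$. A player earns one unit per round of life, discounted by a factor $\gamma\in(0,1)$. We also study the \emph{Nuel}, which is the same game with $N$ players.

Games of this kind go back to the three-player \emph{truel}; see Kilgour \cite{Kil} for simultaneous shooting and Knuth \cite{Knu} for the observation that the players may prefer peace. The closest work is \cite{Keh}. There it is shown that never shooting and always shooting are the only stationary Nash equilibria (NE) of the duel. It is also shown that grim strategies support peace for all $\gamma$, early shooting for $\gamma$ near one, and periodic shooting near certain parameter values. Three of the problems left open in \cite{Keh} are to prove a Folk Theorem for $\gamma$ near one, to treat the Nuel, and to allow a payoff for killing. Later, Mastrakoulis and Kehagias \cite{MK} proved the existence of stationary NE in a different Nuel, with sequential moves, compulsory shooting and terminal payoffs. The general Folk Theorems for stochastic games \cite{Dut,FY,HSTV} do not apply to the duel. They require the influence of the initial state to disappear as $\gamma\to1$, and death is irreversible.

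We determine the entire set of equilibrium payoffs of the duel. For every $\gamma,p_1,p_2$ it equals the set of feasible and individually rational payoffs, boundary included (Theorem \ref{thm:folk}). The equilibria are subgame perfect and rest on a simple rule: an attacker whose opponent holds fire ``plays dead'' with the probability with which the omitted shot would have killed him. For the Nuel with public randomization we prove, again for every $\gamma$, that a vector is an equilibrium payoff exactly when it does not exceed the peace payoff and a \emph{single} strategy profile holds the best reply payoffs of \emph{all} players at or below it (Theorem \ref{thm:nuel}). For $N\geq3$ this is more restrictive than feasibility and individual rationality, and the Folk Theorem fails.

We use several known ideas. Strategies which fix the opponent's payoff in the repeated Prisoner's Dilemma appear in \cite{BNS,PD}. Equilibria built from such indifference appear in \cite{Pic,EV} and, for mixed strategies at a fixed discount factor, in \cite{BS}. We support paths by worst punishments as in \cite{Abr} and work with promised continuation payoffs as in \cite{APS,FM}. Constraints which require several players to be held down at once occur in repeated games with imperfect monitoring or incomplete information \cite{RT,HLT}.

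Section \ref{sec:game} defines the games, and Section \ref{sec:strat} introduces the strategies needed for the duel. Section \ref{sec:duel} treats the equilibria of the duel and Section \ref{sec:nuel} those of the Nuel. Section \ref{sec:rem} contains remarks, including an approximate Folk Theorem for the duel with a killing payoff. Section \ref{sec:con} concludes.

\section{The Game}\label{sec:game}

\paragraph{The duel.} In each round $t=1,2,\dots$ that both players enter alive, they simultaneously choose actions $f_1(t),f_2(t)\in\{0,1\}$, where $1$ means shooting and $0$ means abstaining. We write $P_{-n}$ for the opponent of $P_n$. A shot by $P_n$ kills $P_{-n}$ with probability $p_n\in(0,1)$ and misses with probability $q_n=1-p_n$. Shots are independent, so both players may die in the same round. After a death there is no more shooting. Past actions are observed, and a \emph{strategy} assigns a shooting probability to each finite history. There is no correlation device.

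Let $T_n\in\{1,2,\dots,\infty\}$ be the round in which $P_n$ dies. His \emph{payoff} is the normalized total expected payoff of \cite{Keh},
\[
v_n=(1-\gamma)\,\E\sum_{0\leq t<T_n}\gamma^t=1-\ell_n,\qquad\text{where }\ell_n=\E\,\gamma^{T_n}.
\]
We call $\ell_n\in[0,1]$ his \emph{loss}. If the first actions are $f_1,f_2$, and $\ell_n'$ is the loss in the game that remains when both players survive, then
\begin{equation}\label{eq:rec}
\ell_n=\gamma\left(p_{-n}f_{-n}+q_1^{f_1}q_2^{f_2}\,\ell_n'\right).
\end{equation}

\paragraph{The Nuel.} There are $N\geq2$ players, and the \emph{state} is the set $S$ of living players. Unless stated otherwise, all are alive at the start. Each round begins with a public signal, uniform on $[0,1]$ and independent of the past; this is the usual \emph{public randomization}. Then the living players simultaneously choose actions $a_n\in\{0\}\cup(S\setminus\{n\})$, that is, abstention or a target. A shot by $P_n$ hits with probability $p_n\in(0,1)$, independently of other shots, and every player who is hit dies. Signals, actions and states are observed. Strategies are Borel functions of the history, and payoffs and losses are defined as above. Here the index $-n$ refers to all players other than $P_n$.

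\paragraph{Equilibria.} A profile $\sigma$ is a NE if no player can lower his loss by changing only his own strategy. It is a \emph{subgame perfect equilibrium} (SPE) if it induces a NE after every history. A payoff vector is \emph{feasible} if some profile produces it.\footnote{None of our statements changes if convex combinations of such vectors are also called feasible.} It is \emph{individually rational} if each $v_n$ is at least the \emph{minmax payoff} $\inf_{\sigma_{-n}}\sup_{\sigma_n}v_n(\sigma)$, and \emph{strictly} so if all these inequalities are strict. Vector inequalities are coordinatewise, and distances are taken in the maximum norm.

\section{Basic Strategies and Their Payoffs}\label{sec:strat}

This section and the next concern the duel. We put
\[
\Delta=1-\gamma q_1q_2,\qquad d_n=\frac{\gamma p_{-n}}{\Delta},\qquad\text{so that}\qquad d_n=\gamma(p_{-n}+q_1q_2d_n).
\]

\subsection{The Defecting Strategy $\sigma^D$}

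As in \cite{Keh}, $\sigma^D$ is the strategy of shooting in every round.

\begin{proposition}\label{prop:minmax}\normalfont
If $P_n$ uses $\sigma^D$, then $\ell_n\leq d_n$. If $P_{-n}$ uses $\sigma^D$, then $\ell_n\geq d_n$. Hence $1-d_n$ is the minmax payoff of $P_n$, and $(\sigma^D,\sigma^D)$ is a SPE.
\end{proposition}

\begin{proof}
Let $B\leq1$ be the supremum of $\ell_n$ over the profiles in which $P_n$ uses $\sigma^D$. By (\ref{eq:rec}),
\[
B\leq\gamma\max\{q_nB,\ p_{-n}+q_1q_2B\}=\gamma(p_{-n}+q_1q_2B),
\]
so $B\leq d_n$. Let $B'$ be the infimum of $\ell_n$ over the profiles in which $P_{-n}$ uses $\sigma^D$. Then $B'\geq\gamma(p_{-n}+q_1q_2B')$, so $B'\geq d_n$.
\end{proof}

\subsection{The Equalizing Strategy $\sigma^{E(x)}$}

Let $x\in[0,1]$. A player $P_n$ who uses $\sigma^{E(x)}$ shoots in round $1$ with probability $x$. If both players survive round $t$, he shoots in round $t+1$ with probability
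\[
\begin{cases}
0&\text{if he abstained in round }t,\\
1&\text{if both players shot in round }t,\\
q_{-n}&\text{if he shot and }P_{-n}\text{ abstained in round }t.
\end{cases}
\]
In the last case he plays dead with probability $p_{-n}$. This takes away all influence of the opponent over the opponent's own fate.

\begin{proposition}\label{prop:equal}\normalfont
If $P_{-n}$ uses $\sigma^{E(x)}$ then, for every strategy of $P_n$,
\[
\Pr(T_n=t)=x\,p_{-n}(q_1q_2)^{t-1}\quad(t=1,2,\dots),\qquad\text{and hence}\qquad\ell_n=xd_n.
\]
\end{proposition}

\begin{proof}
Let $A_t$ be the event that both players enter round $t$ alive and $P_{-n}$ shoots in it. Then $\Pr(A_1)=x$, and $A_{t+1}\subseteq A_t$ almost surely. Condition on $A_t$, on the history, and on $f_n(t)$. Both players survive with probability $q_{-n}q_n^{f_n(t)}$, and then $P_{-n}$ shoots again with probability $q_n^{1-f_n(t)}$. The product is $q_1q_2$ for either value of $f_n(t)$. Therefore $\Pr(A_t)=x(q_1q_2)^{t-1}$. Finally, $\Pr(T_n=t)=p_{-n}\Pr(A_t)$.
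\end{proof}

\subsection{Paths and Grim Strategies}

A \emph{path} is a sequence $f(1),f(2),\dots$ of action pairs. Every pure profile determines a path, which is followed as long as both players live. We write $L_n(t)$ for the loss of $P_n$ along the shifted path $f(t),f(t+1),\dots$. The \emph{grim profile} of a path tells the players to follow it and, after any departure by either of them, to use $\sigma^D$.

\section{Nash Equilibria of the Duel}\label{sec:duel}

We begin with the Folk Theorem. Let
\[
R=\left[1-\frac{\gamma p_2}{1-\gamma q_1q_2},\,1\right]\times\left[1-\frac{\gamma p_1}{1-\gamma q_1q_2},\,1\right].
\]

\begin{theorem}\label{thm:folk}\normalfont
For all $\gamma,p_1,p_2\in(0,1)$, each of the following sets equals $R$:
\begin{enumerate}
\item the set of feasible and individually rational payoff vectors of the duel;
\item the set of its NE payoff vectors;
\item the set of its SPE payoff vectors.
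\end{enumerate}
A given $v\in R$ is attained by the SPE $(\sigma^{E(x_1)},\sigma^{E(x_2)})$ with $x_1=(1-v_2)/d_2$ and $x_2=(1-v_1)/d_1$.
\end{theorem}

\begin{proof}
The third set is contained in the second, and the second in the first. The first is contained in $R$, by Proposition \ref{prop:minmax} and because no payoff exceeds one.

Let $v\in R$. Then $x_1,x_2\in[0,1]$. By Proposition \ref{prop:equal}, every strategy of $P_n$ earns exactly $v_n$ against $\sigma^{E(x_{-n})}$. So the profile is a NE with payoff $v$. After any history at which both players are alive, its continuation is again of the form $(\sigma^{E(x_1')},\sigma^{E(x_2')})$, and hence a NE. After a death there are no choices to make. Thus the profile is a SPE.
\end{proof}

The equilibria found in \cite{Keh} are pure. The next proposition describes all pure equilibrium paths.

\begin{proposition}\label{prop:paths}\normalfont
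For a path $f(1),f(2),\dots$ the following are equivalent.
\begin{enumerate}
\item[(a)] It is the path of a pure NE.
\item[(b)] $L_n(t+1)\leq q_nd_n$ for all $n$ and $t$ with $f_n(t)=0$.
\item[(c)] Its grim profile is a SPE.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (c) implies (a). Assume (a), and let $f_n(t)=0$. Both players enter round $t$ alive with positive probability. If $P_n$ switches to $\sigma^D$ in that round then, by Proposition \ref{prop:minmax}, the factor $q_n^{f_n}\ell_n'$ in (\ref{eq:rec}) changes from $L_n(t+1)$ to at most $q_nd_n$, and nothing else changes. This gives (b).

Assume (b), and let $B=\max\{d_n,\sup_tL_n(t)\}\leq1$. In every round $q_n^{f_n(t)}L_n(t+1)\leq q_nB$. As in Proposition \ref{prop:minmax}, it follows that $L_n(t)\leq\gamma(p_{-n}+q_1q_2B)$. The number $d_n$ obeys the same bound. Hence so does $B$, which forces $B=d_n$. Consequently
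\begin{equation}\label{eq:ic}
q_n^{f_n(t)}L_n(t+1)\leq q_nd_n\qquad\text{for all }n,t.
\end{equation}
Under the grim profile, a departure in round $t$ is followed by a continuation loss of at least $d_n$. It therefore replaces the left side of (\ref{eq:ic}) by at least $q_nd_n$, and is not profitable. After a departure the SPE $(\sigma^D,\sigma^D)$ is played. This proves (c).
\end{proof}

In particular, the sufficient conditions of \cite[Propositions 4.3 and 4.5]{Keh} can be replaced by exact ones.

\begin{proposition}\normalfont
Let $K,M\geq1$. The grim profile in which both players shoot exactly in rounds $1,\dots,K$ is a SPE for all $\gamma,p_1,p_2$. The grim profile in which both shoot exactly in rounds $M+1,2(M+1),\dots$ is a NE (equivalently, a SPE) if and only if
\[
1-\gamma q_1q_2\leq\min(q_1,q_2)\left(1-\gamma^{M+1}q_1q_2\right).
\]
\end{proposition}

\begin{proof}
We check condition (b). On the first path, $L_n(t+1)=0$ after every abstention. On the second, the largest loss that follows an abstention is $L_n(M+1)=\gamma p_{-n}/(1-\gamma^{M+1}q_1q_2)$.
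\end{proof}

We can also say exactly when the randomization in Theorem \ref{thm:folk} is needed.

\begin{proposition}\normalfont
If
\begin{equation}\label{eq:pure}
\gamma\left(q_1q_2+\min(q_1,q_2)\right)\geq1,
\end{equation}
then every point of $R$ is the payoff of a pure SPE. Otherwise, some nonempty open subset of $R$ contains no payoff of a pure NE.
\end{proposition}

\begin{proof}
Condition (\ref{eq:pure}) says that $\Delta\leq\gamma q_n$ for both $n$. Suppose that $\gamma q_n<\Delta$ for some $n$, and consider a pure NE. If $f_{-n}(1)=0$, then $\ell_n\leq\gamma q_nd_n$ by (\ref{eq:rec}) and (\ref{eq:ic}). If $f_{-n}(1)=1$, then $\ell_n\geq\gamma p_{-n}=\Delta d_n$. So the strip $\gamma q_n<\ell_n/d_n<\Delta$ is missed.

Now assume (\ref{eq:pure}), and let $v\in R$. Start with $u_n(1)=(1-v_n)/d_n$. Given $u(t)\in[0,1]^2$, put $f_{-n}(t)=1$ if $u_n(t)>\gamma q_n$ and $f_{-n}(t)=0$ otherwise. Define $u(t+1)$ by
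\[
u_n(t)=\Delta f_{-n}(t)+\gamma q_1^{f_1(t)}q_2^{f_2(t)}u_n(t+1).
\]
The difference $u_n(t)-\Delta f_{-n}(t)$ lies in $[0,\gamma q_n]$ if $f_{-n}(t)=0$, and in $[0,\gamma q_1q_2]$ if $f_{-n}(t)=1$. In both cases
\[
0\leq u_n(t+1)\leq q_n^{1-f_n(t)},
\]
so the construction continues forever. The sequences $d_nu_n(t)$ and $L_n(t)$ are bounded solutions of the same recursion (\ref{eq:rec}); since $\gamma<1$, they are equal. Thus the path has payoff $v$ and satisfies (b).
\end{proof}

For example, if $p_1=p_2\geq(3-\sqrt5)/2\approx0.382$, then pure equilibria do not fill $R$ for any discount factor.

\section{Nash Equilibria of the Nuel}\label{sec:nuel}

\subsection{The Set of Equilibrium Payoffs}

For a profile $\sigma$ in the Nuel started at $S$, define the \emph{best reply losses}
\[
b_n(S,\sigma)=\inf_{\tau_n}\ell_n(\tau_n,\sigma_{-n})\quad(n\in S),\qquad b_n(S,\sigma)=0\quad(n\notin S),
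\]
and let
\[
G(S)=\left\{\ell\in\mathbb{R}^N:\ 0\leq\ell\leq b(S,\sigma)\text{ for some profile }\sigma\right\}.
\]
The profile in this definition is arbitrary, and nobody need have an incentive to follow it. We will show that $G(S)$ is nevertheless the set of equilibrium loss vectors.

Let $x=(x_j)_{j\in S}$ be a vector of mixed actions for one round. The probability that $P_n$ dies in this round does not depend on his own action, and equals
\[
r_n(x)=1-\prod_{j\in S\setminus\{n\}}\left(1-p_jx_j(n)\right).
\]
The \emph{outcome} of the round is the pair $(a,S')$ formed by the actions and the new state. We write $\E_{c,x_{-n}}$ for the expectation over outcomes when $P_n$ takes action $c$ and the others use $x_{-n}$. Given $\sigma$ and the first signal $\omega$, let $x^\omega$ be the prescribed mixed actions. Let $g^\omega(a,S')\in G(S')$ be the vector of best reply losses of the continuation of $\sigma$ after $(\omega,a,S')$. Dynamic programming gives\footnote{These functions are Borel in $\omega$, being uniform limits of finite horizon values obtained by backward induction over finite action sets.}
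\begin{equation}\label{eq:bell}
b(S,\sigma)=\int_0^1b^\omega\,d\omega,\qquad b_n^\omega=\gamma\left(r_n(x^\omega)+\min_c\E_{c,x^\omega_{-n}}g_n^\omega\right)\quad(n\in S),
\end{equation}
with $b_n^\omega=0$ for $n\notin S$.

\begin{proposition}\label{prop:G}\normalfont
Each $G(S)$ is convex, and $G(\widetilde S)\subseteq G(S)$ whenever $\widetilde S\subseteq S$.
\end{proposition}

\begin{proof}
The first signal can be used to choose between two profiles, and then be rescaled to serve as the first signal of the chosen one. By (\ref{eq:bell}), the best reply losses of the resulting profile are the corresponding convex combination. This gives convexity.

Extend a profile from $\widetilde S$ to $S$ as follows. The players outside $\widetilde S$ never shoot. The players in $\widetilde S$ ignore the actions and deaths of these outsiders, and treat a shot at an outsider as an abstention. For $n\in\widetilde S$, such a shot then has the same consequences as an abstention, so $b_n$ is unchanged. For the outsiders we only need $b_n\geq0$.
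\end{proof}

The main step is to produce any vector of $G(S)$ in a way that leaves every player indifferent. Call a vector $\ell$, vanishing outside $S$, \emph{equalized at $S$} if there are mixed actions $y$ and vectors $w(a,S')\in G(S')$, one for each outcome, such that
\begin{equation}\label{eq:equalized}
\ell_n=\gamma\left(r_n(y)+\E_{c,y_{-n}}w_n\right)\quad\text{for every }n\in S\text{ and every action }c\text{ of }P_n.
\end{equation}

\begin{proposition}\label{prop:step}\normalfont
Every $\ell\in G(S)$ is a finite convex combination of vectors equalized at $S$.
\end{proposition}

\begin{proof}
Let $0\leq\ell\leq b(S,\sigma)$. The mean of a bounded random vector in $\mathbb{R}^N$ lies in the convex hull of its range, so $b(S,\sigma)$ is a finite convex combination of vectors $b^\omega$. Multiply their $n$-th coordinates by $\ell_n/b_n(S,\sigma)$, with $0/0=0$. We see that it suffices to prove that every $\ell$ with $0\leq\ell\leq b^\omega$ is equalized. Fix such $\ell$ and $\omega$, and write $x=x^\omega$, $g=g^\omega$.

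\smallskip\noindent\textbf{Step 1: withholding shots.} For numbers $\theta_m\in[0,1]$, $m\in S$, let $y_j(m)=\theta_mx_j(m)$ for each target $m$, and put the remaining probability on abstention. Then $r_n(y)$ is a continuous function of $\theta_n$ alone, which runs from $0$ to $r_n(x)$. Choose each $\theta_n$ so that $r_n(y)=\min\{\ell_n/\gamma,\,r_n(x)\}$, and put $e_n=\ell_n/\gamma-r_n(y)$. Thus $e_n=\max\{0,\ell_n/\gamma-r_n(x)\}$. By (\ref{eq:bell}) and $g\geq0$,
\begin{equation}\label{eq:e}
0\leq e_n\leq\min_c\E_{c,x_{-n}}g_n.
\end{equation}

\noindent\textbf{Step 2: simulating the withheld shots.} Given an outcome $(a,S')$, we define a random outcome $(\widetilde a,\widetilde S)$. Independently, each $j\in S$ with $a_j=0$ and $y_j(0)>0$ is assigned an imaginary shot at $m$ with probability $(1-\theta_m)x_j(m)/y_j(0)$, and no shot with the remaining probability $x_j(0)/y_j(0)$. An imaginary shot by $P_j$ hits with probability $p_j$, independently. Let $\widetilde a$ consist of the real and the imaginary shots, and let $\widetilde S$ be $S'$ with the victims of imaginary hits removed. Define
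\[
\widehat g(a,S')=\E\left[g(\widetilde a,\widetilde S)\mid a,S'\right].
\]
Since $\widetilde S\subseteq S'$, Proposition \ref{prop:G} gives $\widehat g(a,S')\in G(S')$.

Suppose that $(a,S')$ is generated by $(c,y_{-n})$. Then the $\widetilde a_j$, $j\in S$, are independent, and $\widetilde a_j$ has law $x_j$ for $j\neq n$. Given $a$ and $\widetilde a$, all shots in $\widetilde a$, real or imaginary, hit independently with the usual probabilities. So $(\widetilde a,\widetilde S)$ is distributed as the outcome of a round in which $P_n$ uses some mixed action against $x_{-n}$. By (\ref{eq:e}),
\[
h_n(c):=\E_{c,y_{-n}}\widehat g_n\geq e_n\qquad\text{for all }n\in S\text{ and all }c.
\]

\noindent\textbf{Step 3: removing the slack.} Put
\[
w_n(a,S')=\frac{e_n}{h_n(a_n)}\,\widehat g_n(a,S')\qquad(n\in S),
\]
again with $0/0=0$, and put $w_n=0$ for $n\notin S$. Then $0\leq w\leq\widehat g$, so $w(a,S')\in G(S')$. Moreover $\E_{c,y_{-n}}w_n=e_n$ for every $c$, which is (\ref{eq:equalized}).
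\end{proof}

\begin{theorem}\label{thm:nuel}\normalfont
In the Nuel with public randomization, for every $N\geq2$ and all $\gamma,p_1,\dots,p_N\in(0,1)$, the sets of NE payoffs and of SPE payoffs both equal
\[
\mathcal{E}_\gamma=\Big\{v:\ \text{there is a profile }\sigma\text{ with }\sup_{\tau_n}v_n(\tau_n,\sigma_{-n})\leq v_n\leq1\text{ for all }n\Big\}.
\]
This set is convex, and $\mathcal{E}_\gamma\subseteq\mathcal{E}_{\gamma'}$ whenever $\gamma<\gamma'<1$.
\end{theorem}

\begin{proof}
Let $S(0)=\{1,\dots,N\}$. Then $v\in\mathcal{E}_\gamma$ means that the corresponding loss vector is in $G(S(0))$. A NE $\sigma$ has loss vector $b(S(0),\sigma)$, so its payoff is in $\mathcal{E}_\gamma$.

Conversely, let $\ell(0)\in G(S(0))$. We construct a profile which keeps a \emph{promise} $\ell(t)\in G(S(t))$, where $S(t)$ is the state after round $t$. In round $t+1$, decompose $\ell(t)$ as in Proposition \ref{prop:step}, and let the public signal select one of the equalized vectors, with probability equal to its weight. The players use the associated $y$. After any outcome $(a,S')$, whether or not somebody has deviated, the new promise is the associated $w(a,S')$. Only finitely many promises can occur in each round, so these strategies are Borel.

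Let $P_n$ use any strategy against this profile. By (\ref{eq:equalized}), and because $\ell_n(t)=0$ once $P_n$ is dead, the expectation of
\[
\gamma^{T_n}\mathbf{1}_{\{T_n\leq t\}}+\gamma^t\ell_n(t)
\]
does not depend on $t$. Letting $t\to\infty$, we find that his loss is $\ell_n(0)$. The same argument applies from any history, before or after the signal is drawn. Thus, in every subgame, each player is indifferent among all his strategies. The profile is therefore a SPE with loss vector $\ell(0)$.

Convexity follows from Proposition \ref{prop:G}. Finally, $\E\gamma^{T_n}$ is nondecreasing in $\gamma$ for each fixed profile. Hence so are $b(S,\sigma)$ and $G(S)$.
\end{proof}

\subsection{Failure of the Folk Theorem}

For $n\in S$, let $d_n(S)$ be the least loss of $P_n$ when all his living opponents shoot at him in every round.

\begin{proposition}\label{prop:minmaxN}\normalfont
The minmax payoff of $P_n$ at $S$ is $1-d_n(S)$, and $d_n(S)$ is nondecreasing in $S$.
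\end{proposition}

\begin{proof}
Put $\psi(S')=d_n(S')$ if $n\in S'$, and $\psi(S')=1$ otherwise. Let $*$ denote the actions by which all opponents shoot at $P_n$. Then $d_n(S)=\gamma\min_c\E_{c,*}\psi(S')$; let $c(S)$ be a minimizer.

Compare $(c(S),*)$ with $(c(S),a_{-n})$, for arbitrary $a_{-n}$. Give each player one coin which decides, in both cases, whether his shot (if any) hits. If some opponent's coin shows a hit, then $\psi(S')=1$ under $*$. Otherwise $S'$ is the same in both cases. So $\psi(S')$ is never larger under $a_{-n}$ than under $*$, and
\[
\gamma\,\E_{c(S),a_{-n}}\psi(S')\leq d_n(S).
\]
Iterating, we see that the stationary strategy $c(\cdot)$ guarantees a loss of at most $d_n(S)$. This proves the first claim. It also shows that $d_n(S)=\max\{\ell_n:\ell\in G(S)\}$, so the second claim follows from Proposition \ref{prop:G}.
\end{proof}

To hold two players to their minmax payoffs, a third would have to shoot at both at once. This obstacle does not disappear as $\gamma\to1$.

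\begin{proposition}\normalfont
Let $N\geq3$ and fix $p_1,\dots,p_N\in(0,1)$. There are $\varepsilon>0$ and $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, some feasible and strictly individually rational vector is at distance at least $\varepsilon$ from all NE payoffs. This holds with or without public randomization.
\end{proposition}

\begin{proof}
Let $\alpha=(\min_jp_j)\prod_j(1-p_j)$, $\eta=\alpha^{N-1}$ and $\varepsilon=\alpha\eta/8$, and assume $\gamma\geq1/2$. Write $D_n=d_n(\{1,\dots,N\})$; then $D_n\geq\gamma\min_jp_j>\varepsilon$. In any round, a player who shoots kills his target and survives with probability at least $\alpha$. So he can eliminate all his opponents and survive with probability at least $\eta$. Hence $d_n(S)\leq1-\eta$ for all $n\in S$.

Consider a NE. For some $n\in\{1,2\}$, $P_3$ shoots at $P_n$ in round $1$ with probability at most $1/2$. Let $P_n$ switch to the strategy $c(\cdot)$, and use the coins of the preceding proof in round $1$. With probability at least $\alpha/2$, $P_3$ does not shoot at $P_n$ and is the only opponent whose coin shows a hit. On this event $\psi(S')\leq1-\eta$, whereas under $*$ it equals $1$. The loss of $P_n$ after the switch is therefore at most $D_n-\gamma\alpha\eta/2\leq D_n-2\varepsilon$. So every NE has $\ell_1\leq D_1-2\varepsilon$ or $\ell_2\leq D_2-2\varepsilon$.

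It follows that the loss vector $(D_1-\varepsilon,D_2-\varepsilon,0,\dots,0)$ is at distance at least $\varepsilon$ from all NE loss vectors. The corresponding payoff is strictly individually rational. To see that it is feasible, let only $P_3$ shoot: at $P_1$ in odd rounds and at $P_2$ in even rounds, as long as the target lives. Both targets die almost surely, so their losses exceed $1-\eta$ for all $\gamma$ near one. By cancelling each of the two attacks at its start with a suitable probability, $P_3$ reduces these losses to $D_1-\varepsilon$ and $D_2-\varepsilon$.

Neither this profile nor the strategies in Proposition \ref{prop:minmaxN} use the signals. Hence the proof also applies without them.
\end{proof}

\subsection{Equal Players with Small Hit Probabilities}

When the players are equal and a single shot matters little, $\mathcal{E}_\gamma$ has an explicit limit. Fix $\rho\in[0,\infty)$. Define $u_{1,1}=1$ and, for $m\geq2$,
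\begin{equation}\label{eq:u}
(\rho+m)\,u_{m,i}=\rho+
\begin{cases}
u_{m-1,1}&\text{if }i=1,\\
(m-1)\,u_{m-1,1}&\text{if }i=2,\\
m\,u_{m-1,i-1}&\text{if }3\leq i\leq m.
\end{cases}
\end{equation}
By induction, $0\leq u_{m,1}\leq\dots\leq u_{m,m}\leq1$. Put $F_{m,k}=u_{m,1}+\dots+u_{m,k}$. Summing (\ref{eq:u}) gives
\begin{equation}\label{eq:F}
(\rho+m)F_{m,k}=\rho k+mF_{m-1,k-1}\qquad(2\leq k\leq m).
\end{equation}

\begin{theorem}\normalfont
Consider the Nuel with public randomization, fixed $N\geq2$ and $p_1=\dots=p_N=p$. If $p\to0$ and $(1-\gamma)/p\to\rho\in[0,\infty)$, then $\mathcal{E}_\gamma$ converges in the Hausdorff distance to
\[
\Pi=\Big\{v\in[0,1]^N:\ \sum_{n\in C}v_n\geq F_{N,|C|}\text{ for all nonempty }C\subseteq\{1,\dots,N\}\Big\}.
\]
For $\rho=0$ we have $F_{N,k}=1/(N-k+1)!$.
\end{theorem}

\begin{proof}
The last claim follows from (\ref{eq:u}) and (\ref{eq:F}). Put $q=1-p$, and note that $(1-\gamma q^s)/p\to\rho+s$ for each fixed $s$. We bound the total payoff of every set of players, and then attain the bounds by priority rules.\footnote{This follows the pattern of the conservation law arguments of queueing theory \cite{SY}.}

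\smallskip\noindent\textbf{Step 1: single players.} Let $\underline v_m$ be the minmax payoff when $m$ players are alive, so that $\underline v_1=1$. By Proposition \ref{prop:minmaxN}, $\underline v_{m-1}\geq\underline v_m$. Hence shooting is optimal for a player who is attacked by all the others, and
\[
\underline v_m=1-\gamma+\gamma q^{m-1}\left(p\,\underline v_{m-1}+q\,\underline v_m\right).
\]
By induction, $\underline v_m\to u_{m,1}$.

\smallskip\noindent\textbf{Step 2: sets of players.} Let $\beta_{m,k}$ be the infimum, over the SPE of the game with $m$ living players, of the total payoff of $k$ given players. We show by induction on $m$ that $\liminf\beta_{m,k}\geq F_{m,k}$. Step 1 covers $k=1$, so let $2\leq k\leq m$. Put $\nu=\min\{\beta_{m-1,k-1},\beta_{m-1,k}\}$, omitting the second term if $k=m$. By the induction hypothesis, $\liminf\nu\geq F_{m-1,k-1}$.

Condition on the first signal and actions of a SPE, and suppose that $s$ shots are fired. No shot hits with probability $q^s$, and exactly one hits with probability $spq^{s-1}$. Every continuation is a SPE and has nonnegative payoffs. Therefore, for some $s\in\{0,\dots,m\}$,
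\[
\beta_{m,k}\geq(1-\gamma)k+\gamma q^s\beta_{m,k}+\gamma spq^{s-1}\nu.
\]
For $s=0$ this says that $\beta_{m,k}\geq k$. Since $F_{m-1,k-1}\leq k$, we obtain from (\ref{eq:F})
\[
\liminf\beta_{m,k}\geq\min_{1\leq s\leq m}\frac{\rho k+sF_{m-1,k-1}}{\rho+s}=\frac{\rho k+mF_{m-1,k-1}}{\rho+m}=F_{m,k}.
\]
So every limit point of equilibrium payoffs lies in $\Pi$. By compactness, the distance from points of $\mathcal{E}_\gamma$ to $\Pi$ tends to zero uniformly.

\smallskip\noindent\textbf{Step 3: priority rules.} Fix an ordering of the players. While at least two are alive, let the first living player shoot at the second, and let all the others shoot at the first. Let $V_{m,i}$ be the resulting payoff of the $i$-th of $m$ living players. Then $V_{1,1}=1$ and, for $m\geq2$,
\[
(1-\gamma q^m)V_{m,i}=1-\gamma+\gamma pq^{m-1}W_{m,i}+O(p^2),
\]
where $W_{m,1}=V_{m-1,1}$, $W_{m,2}=(m-1)V_{m-1,1}$, and $W_{m,i}=mV_{m-1,i-1}$ for $i\geq3$. Hence $V_{m,i}\to u_{m,i}$.

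Complete this rule to a profile $\sigma$ as follows. If the first departure from it is made by a single player, all the others shoot at him until he dies. In the remaining cases the profile is arbitrary. Suppose that a player first departs when he is the $i$-th of $m$ living players. Some shot hits in that round with probability at most $Np$. So his payoff from that point on is at most
\[
1-\gamma+Np+\underline v_m=u_{m,1}+o(1)\leq V_{m,i}+o(1).
\]
The error terms are uniform, because there are finitely many pairs $(m,i)$. Conditioning on the first departure, we see that no strategy gains more than $o(1)$ against $\sigma$. By Theorem \ref{thm:nuel}, the vector of best reply payoffs against $\sigma$ belongs to $\mathcal{E}_\gamma$. Thus every permutation of $(u_{N,1},\dots,u_{N,N})$ is within $o(1)$ of $\mathcal{E}_\gamma$. By convexity, the same holds uniformly on the convex hull $U$ of these permutations.

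\smallskip\noindent\textbf{Step 4: the remaining points.} Let $v\in\Pi$. We claim that $v\geq u$ for some $u\in U$. Otherwise, separating $v$ from $U+\mathbb{R}_+^N$ gives $\lambda\geq0$ with $\lambda\cdot v<\min_{u\in U}\lambda\cdot u$. Relabel the players so that $\lambda_1\geq\dots\geq\lambda_N$, and put $\lambda_{N+1}=0$. Then
\[
\lambda\cdot v=\sum_{k=1}^N(\lambda_k-\lambda_{k+1})\sum_{n\leq k}v_n\geq\sum_{k=1}^N(\lambda_k-\lambda_{k+1})F_{N,k}=\sum_{i=1}^N\lambda_iu_{N,i},
\]
a contradiction. Now take $v'\in\mathcal{E}_\gamma$ within $o(1)$ of $u$. The coordinatewise maximum of $v$ and $v'$ is within $o(1)$ of $v$, uniformly in $v$, and it belongs to $\mathcal{E}_\gamma$ by the definition of that set.
\end{proof}

For instance, for three players and $\rho=0$ the limit set is cut out of the unit cube by
\[
v_n\geq\tfrac16,\qquad v_m+v_n\geq\tfrac12\quad(m\neq n),\qquad v_1+v_2+v_3\geq1.
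\]
Only the first group of inequalities expresses individual rationality.

\section{Additional Remarks}\label{sec:rem}

The strategy $\sigma^{E(x)}$ does not involve $\gamma$, and it fixes the whole distribution of the opponent's lifetime. So every pair $(\sigma^{E(x_1)},\sigma^{E(x_2)})$ remains a SPE when the players have different discount factors, or indeed any bounded utilities of their own lifetimes.

Equalizing also survives a moderate reward for killing. Modify the duel so that $P_n$ receives an additional amount $\kappa_n\geq0$ in the round in which he becomes the sole survivor. Put $k_n=(1-\gamma)\kappa_n$, and let $v_n^D$ be his normalized payoff under $(\sigma^D,\sigma^D)$.

\begin{proposition}\normalfont
The modified duel has a NE in which nobody ever shoots if and only if
\begin{equation}\label{eq:kill}
k_np_n\leq\gamma q_np_{-n}\qquad(n=1,2).
\end{equation}
In that case every point of $[v_1^D,1]\times[v_2^D,1]$ is a SPE payoff, and every feasible and individually rational vector is within $\max(k_1,k_2)$ of a SPE payoff.
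\end{proposition}

\begin{proof}
Fix $n$, and write $k=k_n$ and $z=1+k-v_n\in[0,1+k]$. In place of (\ref{eq:rec}) we have
\begin{equation}\label{eq:z}
z=(1-\gamma)k+\gamma\left((1+k)p_{-n}f_{-n}+q_1^{f_1}q_2^{f_2}z'\right).
\end{equation}
Permanent peace gives $z=k$, while $(\sigma^D,\sigma^D)$ gives
\[
\overline z=\frac{(1-\gamma)k+\gamma(1+k)p_{-n}}{\Delta}.
\]
The proof of Proposition \ref{prop:minmax}, with the bound $1+k$ in place of $1$, shows that $\sigma^D$ guarantees $z\leq\overline z$ and that $v_n^D$ is the minmax payoff. By breaking a permanent peace in round $1$, $P_n$ can obtain $z\leq(1-\gamma)k+\gamma q_n\overline z$. A peaceful NE therefore requires $k\leq q_n\overline z$, which simplifies to (\ref{eq:kill}).

Conversely, assume $k\leq q_n\overline z$. Let $P_{-n}$ keep a number $z\in[k,\overline z]$ and shoot with probability $(z-k)/(\overline z-k)$. If both players survive, he replaces this number by
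\[
z'=k\,q_n^{-f_n}\quad\text{if }f_{-n}=0,\qquad z'=\overline z\,q_n^{1-f_n}\quad\text{if }f_{-n}=1.
\]
These values lie in $[k,\overline z]$. For either $f_n$, the right side of (\ref{eq:z}) equals $k$ in the first case and $\overline z$ in the second, so its expectation is $z$. Iterating, and using $\gamma<1$, we find that every strategy of $P_n$ earns $1+k-z$. As in Theorem \ref{thm:folk}, any pair of such strategies is a SPE. These pairs give all of $[v_1^D,1]\times[v_2^D,1]$, and nobody shoots when the initial numbers are $k_1,k_2$. Finally, every feasible and individually rational vector lies in $[v_1^D,1+k_1]\times[v_2^D,1+k_2]$.
\end{proof}

For fixed $\kappa_1,\kappa_2$, condition (\ref{eq:kill}) holds for all $\gamma$ near one. So the modified duel satisfies an approximate Folk Theorem, with error $O(1-\gamma)$.

\section{Conclusion}\label{sec:con}

The Folk Theorem proposed in \cite{Keh} is true for the duel, in subgame perfect strategies and with no assumption of patience. With three or more players it is false. Given public randomization, it is replaced by Theorem \ref{thm:nuel}, in which one profile must hold down all players at once.

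Three questions remain. The first is whether Theorem \ref{thm:nuel} holds for $N\geq3$ without public randomization; our proof needs the convexity of $G(S)$ in order to simulate withheld shots. The second is to find the analogue of $\Pi$ for unequal hit probabilities. The third is to determine the exact equilibrium payoff set of the duel with a killing payoff.

\end{document}
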